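# Lossless Interpolation for Directional Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity, monotonic dominance and joint monotonicity all ask a model to increase along given directions. A look-up table can obey these constraints while its multilinear interpolant violates them. We ask when another interpolation rule is *lossless*, meaning that this never happens, and answer for every finite set of directions that generates a pointed cone.

Among nonnegative, translation-invariant rules that reproduce affine functions, we characterize when there is a lossless rule that reads one cell, and when there is one that reads a bounded neighborhood. For rational directions that fail the second condition, no linear interpolation of any kind is lossless on large lattices. The same conditions govern accuracy. In either class of rules, with $n$ uniform cells per feature, the best worst-case error on Lipschitz targets has order $1/n$ if a lossless rule exists and order $1/\sqrt n$ otherwise.

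## 1. Introduction

Lattice models interpolate a look-up table, which makes many shape constraints easy to impose. For ordinary monotonicity the correspondence is exact: under multilinear or simplex interpolation, the model is monotonic if and only if its table is (Gupta et al., 2016).

Gupta et al. (2020) introduced constraints that compare features. For example, a sales forecast might respond at least as strongly to last week's sales $a$ as to the previous week's sales $b$. Their *monotonic dominance* constraint expresses this as $\partial_a f\ge\partial_b f\ge0$. On a monotonic table, dominance says only that $\theta_{v+e_b}\le\theta_{v+e_a}$. They showed that the multilinear interpolant needs more:

$$\theta_{v+e_b}\le \tfrac12(\theta_v+\theta_{v+e_a+e_b})\le\theta_{v+e_a}.$$

Thus $\max(a+b-1,0)$ satisfies dominance, but its $2\times2$ table is rejected. This leads us to ask, "For which sets of constraints can a table be interpolated without extra inequalities, and what do the extra inequalities cost?"

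We answer the first part with two combinatorial conditions, and the second with a dichotomy in approximation rates. Table 1 gives examples. The cost can be large. If $D\ge2$ features are totally ordered by dominance, there is a target that a lossless rule represents exactly with $3^D$ parameters. A multilinear lattice obeying the same constraints needs $\Omega(\varepsilon^{-2D})$ parameters to approximate it uniformly within $\varepsilon$, even with freely chosen monotonic calibrators.

| Dominance pattern | Lossless, one cell | Lossless, bounded neighborhood | Best error, one cell | Best error, bounded neighborhood |
|---|---|---|---|---|
| Total order | yes | yes | $1/n$ | $1/n$ |
| $a$ dominates $b,c$ | yes | yes | $1/n$ | $1/n$ |
| $a,b$ dominate $c$ | no | yes | $1/\sqrt n$ | $1/n$ |
| $a$ dominates $b,c,d$ | no | no | $1/\sqrt n$ | $1/\sqrt n$ |
| $a,b$ each dominate $c,d$ | no | no | $1/\sqrt n$ | $1/\sqrt n$ |

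*Table 1. Consequences of Theorems 1–3 for the rules defined in Section 2. Errors are worst-case orders for Lipschitz targets on uniform lattices.*

The rules we construct are built from classical ones. Each is a product of simplex interpolations (see Gupta et al., 2016) in suitable integer coordinates. For a total order the rule is systematic sampling (Madow, 1949), or equivalently interpolation on the triangulation of Stanley (1977). Our contribution is the classification and the sharp rates.

Floater & Peña (1998) studied directional monotonicity for tensor-product bases. Box splines preserve monotonicity along their defining directions, but generally do not interpolate (de Boor et al., 1993). Dahmen et al. (1992) showed that monotone boundary data have no linear monotone extension operator. Our loss of rate resembles finite element locking (Babuška & Suri, 1992) and the failure of convex finite elements to converge (Choné & Le Meur, 2001).

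An interpolation rule is also a randomized rounding. Correa et al. (2024) and Aziz et al. (2026) studied roundings for which certain coalition events respond monotonically to transfers. We instead require a monotone response for every table that increases along a prescribed cone.

## 2. Interpolation Rule Properties

We write an interpolated table as $I\theta(x)=\sum_v\Phi_v(x)\theta_v$. A **rule** is a choice of weights $\Phi_v(x)$, for $v\in\mathbb Z^D$ and $x\in\mathbb R^D$, with four properties.

**Interpolation:** $I\theta(v)=\theta_v$ at every vertex.

**Averaging:** The weights are nonnegative, sum to one, and satisfy $\sum_v\Phi_v(x)v=x$.

**Translation Invariance:** $\Phi_{v+u}(x+u)=\Phi_v(x)$ for $u\in\mathbb Z^D$.

**Bounded Range:** For some $R$, $\Phi_v(x)=0$ whenever $|v-x|>R$.

A **cell rule** also has $\Phi_v(x)=0$ unless $\|v-x\|_\infty<1$. Multilinear and simplex interpolation are cell rules. We assume no continuity of the weights.

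A **linear interpolation operator** on a finite lattice is any choice of real weights with the first property alone.

## 3. Notation and Preliminaries

A *lattice* is either $\mathbb Z^D$ or a finite box of integer points with at least two vertices per side. Its *domain* is its convex hull. We write $\{t\}$ for the fractional part of $t$, and $1_S$ for the indicator vector of $S\subseteq[D]$. Given a rule, $X(x)$ is the random vertex with distribution $\Phi_\cdot(x)$. Thus $\mathbb EX(x)=x$ and $I\theta(x)=\mathbb E\theta_{X(x)}$.

**Directional Constraints:** Each constraint requires $f$ to increase, weakly, along a vector $\xi$. Monotonicity uses $e_a$, joint monotonicity uses $e_a+e_b$, and monotonic dominance uses $e_a-e_b$ and $e_b$.

Let $K$ be the cone generated by finitely many such directions, which may be arbitrary vectors. Throughout, $K$ is *pointed*: $K\cap-K=\{0\}$. We discard redundant directions, leaving a set $\Xi$ with one vector on each extreme ray. Write $x\preceq y$ if $y-x\in K$. A function or table is *$K$-increasing* if it preserves this order.

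**Lossless:** Interpolation is lossless on a lattice if it maps every $K$-increasing table to a $K$-increasing function on the domain.

## 4. Lossless Cell Rules

Say that feature $d$ *belongs to* constraint $\xi$ if $\xi[d]\ne0$.

**Forest System:** $\Xi$ is a forest system if, after positive rescaling of its vectors:

1. all entries are $0$ or $\pm1$;
2. each feature belongs to at most two constraints;
3. the multigraph with a node for each constraint and an edge for each shared feature is a forest.

Two parallel edges count as a cycle.

**Theorem 1.** *Fix any lattice. Some cell rule is lossless on it if and only if $\Xi$ is a forest system. In that case the tree rule below is lossless. With $\Xi$ scaled as above, its interpolant is $K$-increasing if and only if*

$$\theta_v\le\theta_{v+\xi}\quad\text{for all }\xi\in\Xi\text{ and all vertices }v,\ v+\xi.\tag{1}$$

**Tree Rule:** Working outward through the forest, reflect features and reverse constraint vectors so that all nonzero entries are $+1$. Add dummy copies of $e_d$ until each feature $d$ belongs to exactly two constraints. The features are now the edges of a forest.

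In each tree, independently, give one node a uniform value in $[0,1)$. Determine the remaining node values $U_j\in[0,1)$ by requiring that

$$X(x)[d]=x[d]+U_j+U_k-1\tag{2}$$

be an integer for each edge $d=jk$.

As the initial value runs around the circle, $X(x)$ changes only when some $U_j$ wraps around. A tree with $m$ features therefore uses at most $m+1$ vertices, found by one sort. The inequalities (1) are linear, so they fit the constrained training problem of Gupta et al. (2020).

For a total order there is no other choice of rule.

**Proposition 1.** *If feature $k$ dominates feature $k+1$ for all $k<D$, the only lossless cell rule is given by*

$$X[1]+\dots+X[k]=\lfloor x[1]+\dots+x[k]+U\rfloor,\qquad k\in[D],$$

*with a single uniform $U\in[0,1)$.*

## 5. Lossless Rules Beyond One Cell

Reading a larger neighborhood permits an integer change of coordinates. The next theorem shows that this is all it gains.

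**Cactus System:** $\Xi$ is a cactus system if, after positive rescaling, there is a basis $b_1,\dots,b_D$ of $\mathbb Z^D$ such that $\Xi$ consists of $b_1,\dots,b_r$, for some $r$, together with signed sums $\sum_{i\in B}\pm b_i$ over pairwise disjoint sets $B\subseteq[r]$.

**Theorem 2.**

*(a) Some rule is lossless on $\mathbb Z^D$ if and only if $\Xi$ is a cactus system.*

*(b) If $\Xi$ consists of rational vectors and is not a cactus system, there is an $n_0$ such that no linear interpolation operator is lossless on any finite lattice with at least $n_0$ vertices per side.*

For example, scaled dominance $\partial_af\ge C\partial_bf\ge0$ with $C>0$ has a lossless cell rule only for $C=1$. It has a lossless rule exactly when $C$ is an integer. Pairwise joint monotonicity of three features has no lossless rule, because its three directions have determinant $\pm2$.

For dominance orders, both conditions can be read from a diagram.

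**Corollary 1.** *Let all features be increasing, with dominance given by a partial order $P$. Let $H$ be the Hasse diagram of $P$ with a new least element added.*

*(a) A lossless cell rule exists if and only if each component of $P$ is a chain, or two chains joined only at a common top element.*

*(b) A lossless rule on $\mathbb Z^D$ exists if and only if $H$ is a cactus, that is, no edge lies on two cycles.*

The obstruction can appear on very small tables.

**Proposition 2.** *If one feature dominates three others and there are no further constraints, no linear interpolation operator is lossless on the $4\times2\times2\times2$ lattice, where the dominant feature has four vertices.*

## 6. Approximation Under Shape Constraints

Training can replace a rejected table with a nearby feasible one, so we next measure how much accuracy is lost. Fix a rule. For a target $f$, let

$$\mathcal E_n(f)=\inf\Big\{\sup_{z\in[0,1]^D}|f(z)-I\theta(nz)|\ :\ I\theta\text{ is $K$-increasing on }[0,n]^D\Big\}.$$

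The table may extend beyond the box if the rule needs it to. Let $\mathcal E_n$ be the supremum over all 1-Lipschitz $K$-increasing $f:\mathbb R^D\to\mathbb R$. A *hinge* is a function $L(z-o)\pm|\ell(z-o)|$, where $L$ and $\ell$ are linear and $o$ is the center of the unit cube.

**Theorem 3.** *The following hold for large $n$, with positive constants depending on $K$, $D$ and the rule.*

*(a) Every rule has $\mathcal E_n\ge c/n$. Every rule that is lossless on $\mathbb Z^D$ has $\mathcal E_n\le C/n$.*

*(b) Multilinear interpolation has $\mathcal E_n\le C/\sqrt n$.*

*(c) If $\Xi$ is not a forest system, every cell rule has $\mathcal E_n\ge c/\sqrt n$. If $\Xi$ is not a cactus system, every rule does. For each such rule, one $K$-increasing hinge, independent of $n$, gives the bound.*

So multilinear interpolation has the optimal order in either class whenever that class contains no lossless rule. It also stays at that order whenever some direction in $\Xi$ is not along an axis, and calibrators do not help.

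**Theorem 4.** *Let $f(z)=L(z-o)+|\ell(z-o)|$, where $L(\xi)=\ell(\xi)=0$ and $\xi[a]\,\ell(e_a)\ne0$. Let $F(z)=I\theta(c_1(z[1]),\dots,c_D(z[D]))$ be a calibrated multilinear lattice with at most $n$ cells along feature $a$, and let $c_a$ be monotonic. If $F$ increases along $\xi$ on $[0,1]^D$, then*

$$\sup_{[0,1]^D}|F-f|\ge c/\sqrt n,$$

*where $c>0$ depends only on $f$, $\xi$ and $a$.*

Here the constraint is imposed only on the composite $F$, and the calibrators may depend on $f$ and $n$.

**Corollary 2.** *Let $D\ge2$ features be totally ordered by dominance, and let $f(z)=\max(\sum_dz[d]-D/2,\,0)$. The tree rule represents $f$ exactly with $3^D$ parameters. A multilinear lattice with monotonic calibrators that obeys the constraints and has uniform error at most $\varepsilon$ needs $\Omega(\varepsilon^{-2D})$ parameters.*

## 7. Conclusions

For directional constraints, the interpolation rule should be chosen to match the constraints. Forest systems, which include the recency ordering of a time series, have a simple rule that needs only the pairwise inequalities (1). Cactus systems have such a rule after an integer change of coordinates. For every other pointed system, no rule in the sense of Section 2 improves on the order $1/\sqrt n$.

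Our results concern representation and approximation, and make no claim about test error. They do not cover ensembles with separate calibrators, or combinations with Edgeworth, trapezoid, range dominance or unimodality constraints.

## 8. Appendix: Proofs

### 8.1. Tools

Let $\xi\in\Xi$, and let $\ell$ be linear with $\ell(\xi)=0$. Extreme rays of a pointed polyhedral cone are exposed, so there is a linear $L$ with $L(\xi)=0$ and $L(\eta)\ge|\ell(\eta)|$ for all $\eta\in\Xi$. Hence

$$L\pm g\circ\ell\ \text{ is $K$-increasing and constant along $\xi$, for every 1-Lipschitz }g.\tag{3}$$

Define the quadratic form $Q_x(\ell)=\sum_v\Phi_v(x)\,\ell(v-x)^2$. For a rule, this is the variance of $\ell(X(x))$. Our central condition is

$$Q_x(\ell)=Q_y(\ell)\quad\text{whenever }\xi\in\Xi,\ \ y-x\in\mathbb R\xi,\ \ \ell(\xi)=0.\tag{Q}$$

**Lemma 1.** *A rule that is lossless on $\mathbb Z^D$ satisfies (Q) on $\mathbb R^D$. A cell rule that is lossless on a finite lattice satisfies (Q) on its domain.*

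*Proof.* The tables (3) have interpolants $L(x)\pm\mathbb Eg(\ell(X(x)))$. Both increase along $\xi$, and $L$ is constant along $\xi$, so the expectation is constant along $\xi$. Given $x$ and $y$, take $g(t)$ to be a small multiple of $(t-\ell(x))^2$ on a sufficiently large interval. ∎

**Lemma 2.** *Suppose a linear operator interpolates tables on a finite set of nodes and maps $K$-increasing tables to $K$-increasing functions. Let $u\preceq x\preceq w$, where $u,w$ are nodes. Then the weights at $x$ sum to one, satisfy $|\Phi_v(x)|\le1$, and vanish unless $u\preceq v\preceq w$.*

*Proof.* Every $K$-increasing table has $\theta_u\le I\theta(x)\le\theta_w$. Constant tables give the first claim.

The indicator of $v$ is the difference of the $K$-increasing indicators of $\{p\succeq v\}$ and $\{p\succ v\}$. Both have interpolated values in $[0,1]$ at $x$, which gives the second claim.

If $v\not\preceq w$, both indicators vanish at $u$ and $w$, so $\Phi_v(x)=0$. If $v\not\succeq u$, argue in the same way with $\{p\preceq v\}$ and $\{p\prec v\}$. ∎

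### 8.2. Cell Rule Results

#### 8.2.1. Sufficiency in Theorem 1

Each $U_j$ in (2) is uniform, so $\mathbb EX(x)=x$ and $\|X(x)-x\|_\infty<1$ almost surely. The construction commutes with integer translations. It is therefore a cell rule. Any two node values in a tree determine each other by a rotation or reflection of the circle, so the distribution does not depend on the initial node.

Let $\xi_j$ be the indicator of the edges at node $j$. Couple $x$ with $x+t\xi_j$ by replacing $U_j$ with $\{U_j-t\}$ and keeping all other node values. Then

$$X(x+t\xi_j)-X(x)=-\lfloor U_j-t\rfloor\,\xi_j.$$

The integer coefficient is nonnegative for $t\ge0$ and nonpositive for $t\le0$. This property survives undoing the reflections and reversals. Thus (1) implies that $I\theta$ increases along every $\xi\in\Xi$.

The interpolant is continuous. Indeed, perturb $x$ by $\varepsilon$ and keep the initial values. Each $U_j$ moves by $O(\varepsilon)$ modulo one. Unless one of them wraps around, which has probability $O(\varepsilon)$, the integer vector (2) is unchanged for small $\varepsilon$.

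Interior points $x\preceq y$ can be joined inside the domain by a fine zigzag of positive steps along $\Xi$. Hence $I\theta(x)\le I\theta(y)$. Contracting toward an interior point and using continuity extends this to the boundary. Conversely, every $K$-increasing table satisfies (1). ∎

#### 8.2.2. Necessity in Theorem 1

By Lemma 1, it suffices to prove the following.

**Lemma 3.** *If a cell rule satisfies (Q) on $[0,1]^D$, then $\Xi$ is a forest system.*

*Proof.* We repeatedly use that $X(x)[d]=x[d]$ when $x[d]$ is an integer.

*Entries.* Scale $\xi$ so that $\|\xi\|_\infty=1$, and choose a corner $v$ with $v+\xi$ in the cube. By (Q), $Q_{v+\xi/2}(\ell)=Q_v(\ell)=0$ for every $\ell$ that vanishes on $\xi$. So $X(v+\xi/2)$ lies on the line $v+\mathbb R\xi$. Its mean is not $v$, so the line contains a second corner. Thus $\xi\in\{0,\pm1\}^D$.

*Signs.* For $x\in\{0,\frac12,1\}^D$, put $Z=2(X(x)-x)$. Then $Z[d]=\pm1$ if $x[d]=\frac12$, and $Z[d]=0$ otherwise.

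Suppose that $b,c$ belong to $\xi$, that $x[b]=x[c]=\frac12$, and that one of $x\pm\xi/2$ is in the cube. At that point both coordinates are integers. Applying (Q) to the functional $\xi[b]x[b]-\xi[c]x[c]$ gives $\xi[b]Z[b]=\xi[c]Z[c]$ almost surely at $x$.

At the center of the cube this applies to every $\xi$. Fix one possible outcome of $Z$ there, and reflect the features on which it is $-1$. Every constraint becomes $\pm1_S$ for some set $S$. Condition (Q) ignores the sign, and distinct constraints have distinct sets because $K$ is pointed. We have shown:

**(A)** If one of $x\pm1_S/2$ is in the cube, then $Z$ is constant on $\{d\in S:x[d]=\frac12\}$.

*Two constraints share at most one feature.* Otherwise, after possibly exchanging the sets $S$ and $T$, there are distinct $b,c\in S\cap T$ and some $a\in S\setminus T$. Let $x$ equal $0$ on $T\setminus\{b\}$ and $\frac12$ elsewhere. Then $y=x+1_T/2$ equals $1$ at $b$ and $\frac12$ elsewhere.

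By (A), $Z[a]-Z[b]+Z[c]$ is $0$ at $x$ and $\pm2$ at $y$. The corresponding functional vanishes on $1_T$, which contradicts (Q).

*A shared feature at the boundary.* Let $S\cap T=\{d\}$, $b\in S\setminus\{d\}$ and $c\in T\setminus\{d\}$.

**(B)** If $x[d]=0$ and $x$ equals $\frac12$ on the rest of $S\cup T$, then $Z[b]=-Z[c]$.

To see this, move by $1_S/2$ and then by $1_T/2$. Both moves stay in the cube and preserve $x[b]-x[d]+x[c]$. They end with all three coordinates equal to one, so this functional has variance zero at $x$.

*Each feature belongs to at most two constraints.* Suppose $d$ belongs to $S$, $T$ and $S'$. At most one of these sets is $\{d\}$, so we may label them to allow $b,c$ as above. At the center, (A) gives $Z[b]=Z[c]$. At the center minus $1_{S'}/2$, (B) gives $Z[b]=-Z[c]$. Since $x[b]+x[c]$ vanishes on $1_{S'}$, this contradicts (Q).

*There are no cycles.* Suppose $S_1,\dots,S_k$ form a cycle, with $k\ge3$ and shared features $d_j\in S_j\cap S_{j+1}$, indexed cyclically. Let $x$ be the center with coordinate $d_1$ changed to zero. By (B), $Z[d_k]=-Z[d_2]$. The sets $S_3,\dots,S_k$ omit $d_1$, so (A) gives $Z[d_2]=\dots=Z[d_k]$. These values are nonzero, a contradiction. ∎

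#### 8.2.3. Proof of Proposition 1

The directions $e_k-e_{k+1}$ and $e_D$ form a forest system, so a lossless cell rule exists. Take any such rule, a point $x\in[0,1]^D$, and an interval sum $s=x[i]+\dots+x[j]$.

Moving successively along $\pm(e_k-e_{k+1})$ for $k=i,\dots,j-1$, we can make coordinates $i,\dots,j-1$ integers without leaving the cube. By (Q), $S=X[i]+\dots+X[j]$ has variance $\{s\}(1-\{s\})$. Hence

$$\mathbb E\,(S-\lfloor s\rfloor)(S-\lfloor s\rfloor-1)=0.$$

Since $S$ is an integer with mean $s$, it lies in $\{\lfloor s\rfloor,\lceil s\rceil\}$.

Let $y_k$ be the $k$th partial sum of $x$. The corresponding partial sum of $X$ is then $\lfloor y_k\rfloor+B_k$, where $B_k$ is Bernoulli with mean $\{y_k\}$. If $\{y_k\}\ge\{y_j\}$, the interval property gives $B_k-B_j\in\{0,1\}$. So the events $\{B_k=1\}$ are nested, which determines the stated joint distribution. ∎

### 8.3. Results Beyond One Cell

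#### 8.3.1. Structure Forced by (Q)

**Lemma 4.** *Suppose real weights on $\mathbb Z^D$ interpolate, sum to one, are uniformly bounded, have bounded range, and satisfy (Q) on $\mathbb R^D$. Suppose also that they are nonnegative at every point of each line $\mathbb R\xi$, $\xi\in\Xi$. Then $\Xi$ is a cactus system.*

*Proof.* If $x\in\mathbb R\xi$ and $\ell(\xi)=0$, then $Q_x(\ell)=Q_0(\ell)=0$. So the weights at $x$ are supported on $\mathbb R\xi$. Taking $x$ far from zero shows that this line contains a nonzero integer point. We may therefore scale every $\xi$ to be a primitive integer vector.

Let $W$ be the span of $\Xi$, and choose any basis $b_1,\dots,b_r\in\Xi$ of $W$. Choose linear functionals with $\ell_i(b_j)=\delta_{ij}$. For $x=\sum_jt_jb_j$, condition (Q) gives

$$Q_x(\ell_i)=g_i(t_i),\qquad g_i(t):=\sum_{m\in\mathbb Z}\Phi_{mb_i}(tb_i)(m-t)^2.$$

The function $g_i$ is bounded and vanishes exactly on $\mathbb Z$. If $x\in W\cap\mathbb Z^D$, then $Q_x=0$, so every $t_i$ is an integer. Thus every basis of $W$ drawn from $\Xi$ is a basis of $W\cap\mathbb Z^D$. Exchanging one basis vector at a time shows that all coefficients $\ell_i(\eta)$, for $\eta\in\Xi$, are $0$ or $\pm1$.

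Suppose some $\ell_i$ is nonzero on three directions $\xi_1,\xi_2,\xi_3\in\Xi$. Three distinct extreme rays of a pointed cone are linearly independent. We can therefore write $\ell_i=m_1+m_2+m_3$, with $m_j(\xi_k)=0$ for $j\ne k$. As for any quadratic form,

$$Q_x(\ell_i)=\sum_{j<k}Q_x(m_j+m_k)-\sum_jQ_x(m_j).$$

Each term on the right is constant along at least one $\xi_k$. Take successive differences in $x$ with the three steps $\xi_k/(2\ell_i(\xi_k))$. The right side vanishes, so the sequence $j\mapsto g_i(j/2)$ has zero third difference. A bounded polynomial sequence is constant, but $g_i(0)=0<g_i(\frac12)$. This is a contradiction.

So each $\ell_i$ is nonzero on at most one direction other than $b_i$. The remaining directions are therefore signed sums over disjoint sets. Finally, a basis of $W\cap\mathbb Z^D$ extends to a basis of $\mathbb Z^D$. ∎

#### 8.3.2. Proof of Theorem 2

*Part (a).* Necessity follows from Lemmas 1 and 4. For sufficiency, use $b_1,\dots,b_D$ as coordinates. A cactus system becomes a forest system whose components are stars. Apply the tree rule and change coordinates back.

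*Part (b).* Suppose lossless operators exist on lattices whose shortest sides tend to infinity. Translate the lattices so that they contain growing cubes about zero, and scale the directions to be primitive. We use the standard device of averaging over translations.

We may assume that $K$ has nonempty interior. Otherwise, restrict to $W=\operatorname{span}\Xi$ and use a basis of $W\cap\mathbb Z^D$ as coordinates. Tables on $W$ can be extended by zero, because points in different cosets of $W$ are incomparable.

Passing to a subsequence, assume that the $n$th operator, with weights $\Phi^n$, has $[-3n,3n]^D$ in its domain and all integer points of that cube as nodes. Every $x$ lies between two integer points $u\preceq x\preceq w$ at bounded distance from it. Since $K$ is pointed, the order interval between them has bounded diameter. By Lemma 2, away from the boundary the weights sum to one, are bounded by one, and have range bounded independently of $n$.

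If $x$ lies on a segment $[u,u+\xi]$ between nodes, extremality of $\xi$ shows that $u$ and $u+\xi$ are the only nodes in their order interval. The weight on $u+\xi$ is the interpolated indicator of $\{p\succeq u+\xi\}$, which lies in $[0,1]$. So the weights at $x$ are nonnegative.

Fix a nonprincipal ultrafilter, and take along it the limit

$$\bar\Phi_v(x)=\lim_n\ (2n+1)^{-D}\sum_{u\in\{-n,\dots,n\}^D}\Phi^n_{v+u}(x+u).$$

These weights inherit the properties above, interpolate, and are lossless on $\mathbb Z^D$. They are translation invariant, since a fixed shift changes the average by $O(1/n)$.

The tables (3) are invariant under translation by $\xi$. Their interpolants are therefore periodic and increasing along $\xi$, hence constant along $\xi$. Subtracting them and choosing $g$ as in Lemma 1 gives (Q). Lemma 4 now shows that $\Xi$ is a cactus system. ∎

#### 8.3.3. Proof of Corollary 1

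Assign the zero vector to the new least element. The extreme directions are the differences $e_a-e_b$ along the edges of $H$. This is the dual form of the fact that the facets of an order cone correspond to cover relations (Stanley, 1986).

*Part (a).* A forest system requires every feature to have degree at most two in $H$. This condition is also sufficient. A cycle of constraints would give a cycle of degree-two features disconnected from the least element, but $H$ is connected.

Every feature has a lower cover in $H$. So degree at most two means either one lower cover and at most one upper cover, or two lower covers and no upper cover. These are exactly the stated components.

*Part (b).* The bases drawn from $\Xi$ are the spanning trees of $H$, and each is a basis of $\mathbb Z^D$. Each remaining edge is a signed sum of the tree edges on its fundamental cycle. Thus $\Xi$ is a cactus system exactly when some spanning tree has edge-disjoint fundamental cycles.

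This holds if $H$ is a cactus. Conversely, every cycle is a symmetric difference of fundamental cycles. If these are edge-disjoint, every cycle is one of them, and $H$ is a cactus. ∎

#### 8.3.4. Proof of Proposition 2

Let feature 1 be dominant, and take $x=(\frac32,\frac12,\frac12,\frac12)$. Then

$$(1,1,0,0)\preceq x\preceq(2,0,1,1),\qquad(0,1,1,1)\preceq x\preceq(3,0,0,0).$$

Suppose a lossless operator exists. By Lemma 2, some vertex $v$ has nonzero weight at $x$, and $v$ lies in both order intervals.

The functional $v[1]+v[2]$ is $K$-increasing, so the first interval forces $v[1]+v[2]=2$. By symmetry, $v[1]+v[3]=v[1]+v[4]=2$. The second interval forces $\sum_dv[d]=3$. Together these give $2v[1]=3$, which is impossible. ∎

### 8.4. Approximation Results

#### 8.4.1. Proof of Theorem 3(a) and (b)

Since $K$ is pointed, there is a linear $L_0$ with $L_0(k)\ge|k|$ on $K$.

*Part (a).* For a lossless rule, the sampled table $\theta_v=f(v/n)$ is feasible and has error at most $R/n$.

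For the lower bound, consider $L_0(z)\pm\operatorname{dist}(z,\mathbb Z^D/n)$. These two targets are $K$-increasing, have Lipschitz constants bounded independently of $n$, and agree at the vertices. If both are approximated within $\varepsilon$, their tables differ by at most $2\varepsilon$ inside the box. So do their interpolants at the center of a cell far from the boundary. The targets differ there by $\sqrt D/n$, so $4\varepsilon\ge\sqrt D/n$.

*Part (b).* Mollify $f$ at scale $\delta$ with a nonnegative kernel. The result $f_\delta$ is $K$-increasing and 1-Lipschitz, lies within $O(\delta)$ of $f$, and has Hessian $O(1/\delta)$.

Interpolate $f_\delta$ multilinearly at mesh $1/n$. Each partial derivative of the interpolant is a convex combination of difference quotients along the edges of the cell (Gupta et al., 2020, Lemma 1). Its gradient is therefore within $O(1/(n\delta))$ of $\nabla f_\delta$. Adding $CL_0/(n\delta)$, which the rule reproduces, makes it $K$-increasing. The total error is $O(\delta+1/n+1/(n\delta))$. Take $\delta=n^{-1/2}$. ∎

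#### 8.4.2. Proof of Theorem 3(c)

By Lemma 3 or Lemma 4, the rule violates (Q). So there are $\xi\in\Xi$, a unit-norm $\ell$ with $\ell(\xi)=0$, and points $x$ and $y=x+t\xi$, with $t>0$, such that

$$\Delta:=Q_y(\ell)-Q_x(\ell)\ne0.$$

The finitely supported weights $\nu(u)=\Phi_u(y)-\Phi_u(x)$ satisfy

$$\sum_u\nu(u)=0,\qquad\sum_u\nu(u)u=t\xi,\qquad\sum_u\nu(u)\ell(u)^2=\Delta.\tag{4}$$

Let $\sigma=-\operatorname{sign}\Delta$, take $L$ from (3), and use the target $f(z)=L(z-o)+\sigma|\ell(z-o)|$. A fixed positive multiple of $f$ is 1-Lipschitz.

Write $H(p)=|\ell(p-no)|$. A feasible table with error $E/n$, multiplied by $n$, has the form

$$\theta_v=L(v-no)+\sigma H(v)+r_v,\qquad|r_v|\le E\quad\text{on }[0,n]^D.$$

We show that $E\ge c\sqrt n$.

Choose smooth, nonnegative, compactly supported functions $\chi$ on $\mathbb R$ and $\rho$ on $(-\frac14,\frac14)^D$, with $\chi(0)=\rho(0)=1$. Put

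$$\omega(p)=\chi\!\Big(\frac{\ell(p-no)}{\sqrt n}\Big)\,\rho\!\Big(\frac{p-no}{n}\Big),\qquad\tau(p)=\sum_u\nu(u)\,\omega(p-u).$$

For large $n$, feasibility gives $I\theta(v+y)-I\theta(v+x)\ge0$ at every vertex in the support of $\omega$. Multiply by $\omega(v)$ and sum. The linear part cancels by (4), leaving

$$0\le\sum_v\big(\sigma H(v)+r_v\big)\tau(v).\tag{5}$$

A bounded shift of $p$ changes the factor $\rho$ by $O(1/n)$. Also, $\nu$ annihilates affine functions of $\ell$, so Taylor expansion of $\chi$ gives $|\tau|=O(1/n)$. The same argument applied to $\nabla\omega$ gives $|\nabla\tau|=O(n^{-3/2})$.

The support of $\tau$ meets $O(n^{D-1/2})$ cells, and $H=O(\sqrt n)$ on it. Thus $H\tau$ is $O(1/n)$-Lipschitz, and

$$\Big|\sum_vr_v\tau(v)\Big|=O(En^{D-3/2}),\qquad\sum_vH(v)\tau(v)=\int H\tau+O(n^{D-3/2}).$$

Changing variables gives

$$\int H\tau=\int\omega(p)\,k(\ell(p-no))\,dp,\qquad k(s)=\sum_u\nu(u)\,|s+\ell(u)|.$$

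By (4), $k$ has compact support. Moreover $\int k=\Delta$, since $\int_{-M}^M|s+a|\,ds=M^2+a^2$ for $M\ge|a|$.

Uniformly for bounded $s$, the integral of $\omega$ over the hyperplane $\ell(p-no)=s$ is $(c_\rho+o(1))n^{D-1}$, where $c_\rho=\int_{\ker\ell}\rho>0$. Substituting into (5),

$$|\Delta|\,(c_\rho+o(1))\,n^{D-1}\le C(E+1)\,n^{D-3/2}.$$

Hence $E\ge c\sqrt n$. ∎

#### 8.4.3. Proof of Theorem 4

Put $\xi'=\xi-\xi[a]e_a$, so that $\ell(\xi')\ne0$. Let $\lambda=\lceil\sqrt n\,\rceil$ and $h=c_0/n$. Choose the constant $c_0>0$ so that the points

$$p(i,j)=o+h(i\xi+j\xi'),\qquad0\le i\le4n,\quad|j|\le2\lambda,$$

lie in the unit cube. Define

$$G_i(j)=\frac{F(p(i,j))}{h|\ell(\xi')|},\qquad\beta=\frac{L(\xi')}{|\ell(\xi')|},\qquad\varepsilon=\frac{\sup|F-f|}{\lambda h|\ell(\xi')|}.$$

Then $G_i(j)$ increases with $i$ and lies within $\varepsilon\lambda$ of $\beta j+|j|$. It suffices to bound $\varepsilon$ below by a positive constant, and we may assume $\varepsilon\le\frac14$.

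The calibrated $a$-coordinate of $p(i,j)$ depends only on $i$ and is monotonic in $i$. Consider the $2n$ triples $(i,i+1,i+2)$ with $i$ even. At most $n-1$ of them have a knot strictly between their extreme calibrated values. So at least $n$ lie within a single closed cell along feature $a$.

Summed over all triples, the nonnegative quantities $\sum_j(G_{i+2}-G_i)(j)$ telescope to $O(\varepsilon\lambda^2)=O(\varepsilon n)$. Therefore some triple within one cell has

$$\sum_j(G_{i+2}-G_i)(j)=O(\varepsilon).\tag{6}$$

The points $p(i,j+1)$, $p(i+1,j)$ and $p(i+2,j-1)$ differ only in feature $a$. By multilinearity, there is an $\alpha\in[0,1]$, independent of $j$, with

$$G_{i+1}(j)=\alpha G_i(j+1)+(1-\alpha)G_{i+2}(j-1).$$

Write $G=G_{i+1}$. Since $G_i\le G\le G_{i+2}$, (6) gives

$$\sum_{|j|<2\lambda}\big|\alpha G(j+1)+(1-\alpha)G(j-1)-G(j)\big|=O(\varepsilon).\tag{7}$$

For $-2\lambda\le k\le\lambda$, let $m_k=(G(k+\lambda)-G(k))/\lambda$. These slopes are bounded. They lie within $2\varepsilon$ of $\beta+1$ for $k\ge0$, and within $2\varepsilon$ of $\beta-1$ for $k\le-\lambda$.

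Averaging the expression inside the absolute value in (7) over $k<j\le k+\lambda$ gives $\alpha m_{k+1}-(1-\alpha)m_k$. Summing over $q\le k<q+\lambda$ therefore gives

$$\big(\alpha-\tfrac12\big)\sum_{k=q}^{q+\lambda-1}(m_k+m_{k+1})+\tfrac12(m_{q+\lambda}-m_q)=O(\varepsilon),\qquad q\in\{-2\lambda,-\lambda,0\}.$$

One of $\beta\pm1$ has absolute value at least one. Using $q=0$ or $q=-2\lambda$ accordingly, we obtain $\lambda(\alpha-\frac12)=O(\varepsilon)$. Now take $q=-\lambda$. The first term is $O(\varepsilon)$ and the second is $1+O(\varepsilon)$. Hence $\varepsilon\ge c$. ∎

#### 8.4.4. Proof of Corollary 2

On $\{0,1,2\}^D$, take $\theta_v=\frac12\max(\sum_dv[d]-D,0)$. By Proposition 1, the tree rule rounds the coordinate sum to a neighboring integer without bias. Since $\max(s-D,0)$ is affine between consecutive integers, $I\theta(2z)=f(z)$.

For the lower bound, $f$ is the hinge with $L(z)=\ell(z)=\frac12\sum_dz[d]$. Every feature belongs to some direction $e_k-e_{k+1}$, on which $L$ and $\ell$ vanish. Theorem 4 then requires $\Omega(\varepsilon^{-2})$ cells along each of the $D$ features. ∎
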